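# Collapse of the energy-level gas of a three-dimensional metallic particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical one-dimensional gas which Jalabert, Pichard, and Beenakker proposed for the energy levels of a three-dimensional disordered conductor. Its pair potential is a logarithmic repulsion followed by a weak attraction. We prove that the free energy at fixed density is extensive if and only if $\beta\le2$. For $\beta\le 2$ the gas on a ring reproduces the smoothed form factor from which it was built, when first the length and then the density tend to infinity. At $\beta=2$ the pressure saturates at a finite value, which we compute. For $\beta>2$ and any fixed density, the smoothed form factor tends to zero. All but a vanishing fraction of the $N$ levels collapse into one droplet of width $\propto N^{2/3}$, whose shape is unique and, up to scale, independent of $\beta$. On a ring whose density $\rho$ grows as $N^{1/3}$, the uniform state is lost for $\beta>2$ in a first-order transition at $N_c\propto\rho^3$. These results concern the gas, not a microscopic hamiltonian.

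PACS numbers: 02.50.-r, 05.20.-y, 05.45.Mt, 72.15.Rn

---

In random matrix theory the levels $x_1,\dots,x_N$ of a complex system behave as classical particles on a line. Their weight is $e^{-\beta H}$, with energy and partition function

$$H=\sum_{i<j}f(x_i-x_j),\qquad Z=\frac1{N!}\int d^Nx\;e^{-\beta H}.\tag{1}$$

For the classical ensembles $f(x)=-\ln|x|$, and the symmetry class selects $\beta=1$, 2, or 4. Dyson [1] found that the free energy of this gas contains a term $(1-\beta/2)\int\rho\ln\rho$, in which the entropy competes with the short-range correlation energy. It changes sign at $\beta=2$. The sign is normally harmless, because the electrostatic energy is larger by a factor $N$.

In a metallic particle the level correlations depart from those of the classical ensembles beyond the Thouless energy $E_c$, as Al'tshuler and Shklovskiĭ (A&S) showed [2]. Jalabert, Pichard, and Beenakker (JPB) inverted the A&S result in mean-field theory and obtained the corresponding $f$ [3]. In three dimensions it has an attractive tail. Their construction was soon carried over to the mobility edge, with a repulsive power law [4]. Rigorous work has since covered logarithmic and repulsive power-law gases, including Dyson's term as a correction [5], and logarithmic gases with a smooth macroscopic perturbation, under a convexity condition [6]. Pair statistics of the unperturbed circular ensembles have also been studied on mesoscopic scales [7]. None of these results applies to the JPB gas, in which the attraction exactly cancels the integral of the repulsion.

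Can such a gas keep its levels spread over a long stretch of spectrum? We show that it can if $\beta\le2$, and that it cannot if $\beta>2$. In the first case the gas reproduces the smoothed A&S form factor, in the thermodynamic limit followed by the limit of high density. In the second case, at any fixed density, Dyson's term overcomes the mean-field energy and the levels form a *self-bound droplet*. The orthogonal gas is thus stable, the unitary gas is marginal, and the symplectic gas collapses. We take Eq. (1) as the definition of the model, for any $\beta>0$, and make no further approximation. The precise results are collected after the derivation.

We begin with the JPB potential, measuring energies in units of $4\pi E_c$:

$$f(x)=\int_0^\infty dt\,m(t)\cos xt,\qquad m(t)=\frac1{t\,\Theta(t)}=\frac{1-a(t)}{t}.\tag{2}$$

The form factor which it is meant to produce is $t\Theta(t)/\pi\beta$. We allow either the interpolation formula of JPB or the full A&S sum for a cube,

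$$\Theta(t)=1+t^{-3/2}\qquad\text{or}\qquad\Theta(t)=\Big(\sum_{n\ge0}e^{-\pi n^2t/4}\Big)^3.\tag{3}$$

Both functions decrease, and

$$1<\Theta(t)\le1+Ct^{-3/2},\qquad \lim_{t\to0}t^{3/2}\Theta(t)=1.\tag{4}$$

Here and below $C$ and $c$ are positive constants which may change from line to line. In both cases $m$ is a smooth function of $t^{1/2}$ at the origin, and $m^{(j)}=O(t^{-1-j})$ at infinity. The standard asymptotics of Fourier integrals then show that $f$ is smooth for $x\ne0$, with

$$f\sim-\sqrt{\pi/8}\;|x|^{-3/2},\qquad f^{(j)}=O(|x|^{-3/2-j})\qquad(|x|\to\infty).\tag{5}$$

In particular $f\le0$ for $|x|\ge x_0$, for some $x_0\ge1$. Subtracting the cosine integral from Eq. (2) gives

$$h(x)\equiv f(x)+\ln|x|=h_0+\int_0^\infty \frac{dt}{t}\,a(t)(1-\cos xt),\tag{6}$$

with a constant $h_0$. By Eq. (4), $h'$ is Hölder continuous with exponent $\frac12$. The Fourier transform of $f$ is $\hat f(t)=\pi m(|t|)$, so that $\int f=0$.

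We place the levels either on an interval of length $L$, or on a ring of length $L$ with the periodized potential $f_L(x)=\sum_nf(x+nL)$. The density $\rho=N/L$ is proportional to the conductance of the particle. Since the tail of $f$ is negative, *the weight of a configuration on the interval is at most its weight on any ring of length at least $L+x_0$*. On the ring we put $S(t)=\sum_je^{itx_j}$ and define the smoothed form factor

$$\mathcal K=\frac{2\pi}{L^2}\sum_{k\ge1}\chi(2\pi k/L)\,|S(2\pi k/L)|^2,\tag{7}$$

where $\chi$ is a fixed real continuous function with compact support in $(0,\infty)$.

Our reference system is the circular ensemble of $n$ levels on a ring of length $\delta$. Its energy is $H^\circ=\sum_{i<j}g((x_i-x_j)/\delta)$, with $g(\xi)=-\ln|2\sin\pi\xi|$, and we denote its average by $\mathbb E$. Its partition function [1,8] is $\delta^n\Gamma(1+\beta n/2)/[n!\,\Gamma(1+\beta/2)^n]$. Let $z_\beta(n,\delta)$ be this quantity multiplied by $(2\pi e^{h_0}/\delta)^{\beta n/2}$. Stirling's formula gives, uniformly in $n$ and $\delta$,

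$$\ln z_\beta(n,\delta)=\theta n\ln(n/\delta)+c_\beta n+O(1),\qquad\theta\equiv\beta/2-1,\tag{8}$$

where $c_\beta=\frac\beta2[h_0+\ln(\pi\beta)]-\theta-\ln\Gamma(1+\beta/2)$.

We write $t_k=2\pi k/\delta$ and $p_k=S(t_k)$, and define $R_\nu$ by

$$\mathbb E\prod_{k\ge1}|p_k|^{2\nu_k}=R_\nu\prod_{k\ge1}\nu_k!\,(2k/\beta)^{\nu_k},\qquad K=\sum_kk\nu_k.\tag{9}$$

Jiang and Matsumoto (Ref. [9], Proposition 3 and Eq. (4.7)) showed that $R_\nu$ is a convex combination of the products $\prod_{(i,j)}[1+(1-2/\beta)/(n-i+2j/\beta)]$. Each product runs over the boxes of a Young diagram of size $K$, and counts as zero if the diagram has more than $n$ rows. Hence $R_\nu\le C$ for $K\le n/2$, whatever $\beta$. For $\beta\le2$ one has $1-CK/n\le R_\nu\le1$ for *all* $\nu$. For summable coefficients $0\le b_k<1$, expansion of the exponential gives

$$\mathbb E\,e^{Y}=\sum_\nu R_\nu\prod_kb_k^{\nu_k},\qquad Y=\frac\beta2\sum_{k\ge1}\frac{b_k}k|p_k|^2.\tag{10}$$

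Thus $\mathbb E\,e^Y\le\prod_k(1-b_k)^{-1}$ if $\beta\le2$. For $\beta=2$ and $n\to\infty$ this product is familiar from unitary matrix models [10].

High frequencies are controlled by a positivity argument of Wiener. Let $s_k$ be the mean of $|p_k|^2$ under any distribution of $n$ levels. The Fejér kernel is non-negative, so the sum $\sum_{k\in\mathbb Z}(1-|k-k_0|/M)_+s_k$ is largest at $k_0=0$. Taking $M=\lfloor n/2\rfloor+1$ and summing over blocks of frequencies, we obtain

$$\sum_{1\le k\le n/2}s_k=O(n^2)\quad\Longrightarrow\quad\sum_{k>n/2}k^{-3/2}s_k=O(n^{1/2}).\tag{11}$$

On a ring the JPB gas is a tilted circular ensemble. Indeed, with $\delta=L$ one has $f_L(x)=g(x/L)-\sum_kk^{-1}a(t_k)\cos t_kx$. Letting $x\to0$ shows that $-\sum_ka(t_k)/k=h_0+\ln(2\pi/L)+O(L^{-3/2})$. Therefore

$$Z=z_\beta(N,L)\,e^{O(NL^{-3/2})}\;\mathbb E\,e^Y,\qquad b_k=a(t_k).\tag{12}$$

Since $\Theta=1/(1-a)$ decreases, we find for $\beta\le2$ that

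$$\ln Z\le\ln z_\beta(N,L)+P_*L+O(NL^{-3/2}),\qquad P_*=\frac1{2\pi}\int_0^\infty dt\,\ln\Theta(t).\tag{13}$$

For the interpolation formula, $P_*=1/\sqrt3$.

To bound $Z$ from below, for any $\beta$ and in either geometry, we cut the system into cells of length $\delta$, with $1\le\delta\le L/2$. Cell $\alpha$ is either left empty or receives $n_\alpha\ge\delta/2$ levels. The cells are filled independently, each from the circular ensemble tilted by $e^Y$, with $0\le b_k\le a(t_k)$. The mean density is then $\bar\rho=n_\alpha/\delta$ in cell $\alpha$. Suppose that the tilted distributions satisfy $s_k\le Ck\Theta(t_k)$ for $k\le n_\alpha/2$. We claim that

$$\begin{aligned}\ln Z\ge{}&-\frac\beta2\iint f(x-x')\bar\rho(x)\bar\rho(x')+\sum_\alpha\big[\ln z_\beta(n_\alpha,\delta)+\ln\mathbb E\,e^Y\big]\\&-C\sum_\alpha\big[\delta^{1/2}+(n_\alpha/\delta)^{1/2}+n_\alpha^2L^{-3/2}\big].\end{aligned}\tag{14}$$

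The sums run over occupied cells. On the ring the double integral contains $f_L$, and the last error term pays for replacing $f_L$ by $f$ inside each cell.

To prove Eq. (14), consider two levels of one cell whose difference is $\xi\delta$ modulo $\delta$, with $0<\xi<1$. By rotation invariance their distance is $\xi\delta$ with probability $1-\xi$, and $(1-\xi)\delta$ otherwise. Their mean interaction is

$$(1-\xi)f(\xi\delta)+\xi f((1-\xi)\delta)\equiv g(\xi)+\phi(\xi).$$

The function $\phi$ is continuous and periodic, with $\phi(0)=h_0+\ln(2\pi/\delta)$. Its mean equals that of $f(x-x')$ over the cell, and its other cosine coefficients are

$$\phi_k=-\frac{a(t_k)}k-\frac2\delta\,\hat\zeta(t_k),\qquad\zeta(x)=\min(|x|/\delta,1)\,f(x).\tag{15}$$

The mean of $H-\sum_\alpha H^\circ_\alpha$ is consequently

$$\frac12\iint f\bar\rho\bar\rho+\frac12\sum_\alpha\Big[\sum_{k\ge1}\phi_ks_k-n_\alpha\phi(0)\Big].\tag{16}$$

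We apply Jensen's inequality and drop the non-negative terms $[a(t_k)-b_k]s_k/k$. This gives the first line of Eq. (14), with an error of at most $(\beta/\delta)\sum_k|\hat\zeta(t_k)|s_k$ per cell.

By Eq. (5), $|\hat\zeta|\le\|\zeta\|_1\le C\delta^{-1/2}$. For $|x|<1$ the function $\delta\zeta'$ equals $\operatorname{sgn}(x)(h-1-\ln|x|)+|x|h'$, and elsewhere its variation is bounded uniformly in $\delta$. A shift by $\pi/t$ thus changes $\zeta'$ by at most $C\delta^{-1}t^{-1/2}$ in $L^1$, for $t\ge1$. It follows that $|\hat\zeta(t)|\le C\delta^{-1}t^{-3/2}$ for $t\ge1$. The error per cell is therefore at most

$$C\delta^{-3/2}\sum_{t_k<1}s_k+C\delta^{-1/2}\sum_{t_k\ge1}k^{-3/2}s_k\le C\delta^{1/2}+C(n_\alpha/\delta)^{1/2},$$

by Eqs. (4) and (11). This proves Eq. (14).

We can now settle the case $\beta\le2$. Levels separated by more than $x_0$ attract, so on the interval

$$Z(N_1+N_2,L_1+L_2+x_0)\ge Z(N_1,L_1)\,Z(N_2,L_2).$$

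By the usual superadditivity argument [11], $L^{-1}\ln Z$ has a concave limit $\Phi(\rho)$ at fixed density. The limit is finite by Eq. (13) and the comparison with the ring.

For large $\rho$ we use Eq. (14), with a divisor $\delta\in[\rho^{3/4},2\rho^{3/4}]$ of $L$ and with $|n_\alpha-\rho\delta|\le1$. We take $b_k=a(t_k)$ for $t_k\le\rho^{1/4}$, and $b_k=0$ otherwise. Then $n_\alpha^{-1}\sum_kkb_k/(1-b_k)=O(\rho^{-1/8})$. The two-sided bound on $R_\nu$ now gives

$$\mathbb E\,e^Y=[1-O(\rho^{-1/8})]\prod_k(1-b_k)^{-1}=e^{\delta[P_*+o(1)]}.$$

Differentiating Eq. (10) with respect to $b_k$ and using $R_\nu\le1$, we obtain the required bound $s_k\le Ck\Theta(t_k)$.

The double integral in Eq. (14) is a non-negative quadratic form, bounded on $L^2$. On the constant $\rho$ it vanishes for the ring and is $O(\rho^2L^{1/2})$ for the interval. On $\bar\rho-\rho$ it is $O(L/\delta^2)$. If $L\to\infty$ first and $\rho\to\infty$ next, the bounds (13) and (14) therefore agree, and in both geometries

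$$L^{-1}\ln Z=\theta\rho\ln\rho+c_\beta\rho+P_*+o(1).\tag{17}$$

For $\beta=2$ the concave function $\Phi-c_2\rho$ thus has the limit $P_*$. The pressure $\Phi-\rho\Phi'$ (in units of the temperature) is non-decreasing and tends to the same limit.

The form factor follows from Eq. (17). Inserting $e^{\sigma L\mathcal K}$ into Eq. (12) adds $(2\sigma/\beta)t_k\chi(t_k)$ to $b_k$, which stays in $[0,1)$ for small $|\sigma|$. We bound the modified partition function by the product below Eq. (10), and the original one by Eq. (17). Denoting the Gibbs average by $\langle\cdots\rangle$, we get

$$\sigma\langle\mathcal K\rangle\le\frac1L\ln\langle e^{\sigma L\mathcal K}\rangle\le-\int_0^\infty\frac{dt}{2\pi}\ln\Big(1-\frac{2\sigma}\beta t\chi\Theta\Big)+o(1).$$

Letting $\sigma\to0$ from both sides yields

$$\lim_{\rho\to\infty}\limsup_{L\to\infty}\Big|\langle\mathcal K\rangle-\int_0^\infty dt\,\chi(t)\frac{t\Theta(t)}{\pi\beta}\Big|=0\qquad(\beta\le2).\tag{18}$$

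We turn to $\beta>2$, where $\theta>0$. A droplet of width $W$ costs a mean-field energy of order $N^2W^{-3/2}$, and gains $\theta N\ln(N/W)$ from Eq. (8). This suggests the definitions

$$W=\Big(\frac{\beta N}{\beta-2}\Big)^{2/3},\qquad\Omega=\theta N\ln(N/W)+c_\beta N.\tag{19}$$

We let $N\to\infty$ in such a way that

$$L/W\to\lambda\in(0,\infty],\qquad L\le N^\gamma\ \text{ for some }\gamma<(\beta+4)/6.\tag{20}$$

Fixed density is included, with $\lambda=\infty$. The interval is considered only for $\lambda=\infty$.

On a ring of length $\lambda$ we write $\sum'_k$ for $(\pi/\lambda)\sum_{k\in2\pi\mathbb Z/\lambda}$. On the line it stands for $\frac12\int dk$. For a probability density $u(y)$, with $y=x/W$, we define

$$F(u)=D(u)-\int u\ln u,\qquad D(u)={\sum_k}'\,|k|^{1/2}|\hat u(k)|^2.\tag{21}$$

In real space,

$$D(u)=\sqrt{\pi/32}\int dy\int_{-\infty}^\infty dy'\,\frac{[u(y+y')-u(y)]^2}{|y'|^{3/2}}.\tag{22}$$

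Let $e(\lambda)$ be the infimum of $F$ over densities with finite $D$, taken on the line if $\lambda=\infty$. By truncation and mollification, it suffices to consider Lipschitz densities of bounded support.

Take such a density, dilated slightly to fit the ring if $\lambda<\infty$. We use Eq. (14) with $\delta\in[1,2]$ and $Y=0$. The $n_\alpha$ are the cell masses of $(N/W)u(x/W)$, rounded up or down. There are $O(W)$ occupied cells, so the error terms are $o(N)$. The difference $\bar\rho-(N/W)u(x/W)$ has squared $L^2$ norm $O(W)$, and changes the double integral by $o(N)$. By Eqs. (4) and (19),

$$\frac\beta2\iint f\bar\rho\bar\rho=\theta N{\sum_k}'\,W^{1/2}m(|k|/W)|\hat u(k)|^2+o(N)=\theta ND(u)+o(N).$$

Together with Eq. (8), this gives

$$\ln Z\ge\Omega-\theta Ne(\lambda)-o(N).\tag{23}$$

The upper bound is harder, because the energy leaves no room for errors at zero frequency. We work on the ring and average over positions of a grid of cells, as is done for Coulomb systems [12]. Inside the cells we use the potential $g$, which has zero mean, and we also average over many cell sizes.

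Fix a small $\epsilon>0$. From now on constants depend on $\epsilon$ only where indicated, and $N$ is large given $\epsilon$. Let $\delta_0\in[1,2]$ divide $L$. A grid $\omega$ has cell length $\delta_j=2^{-j}\delta_0$, with $j$ uniform in $\{1,\dots,J\}$, and a uniformly distributed offset. An overline denotes the average over $\omega$. Let $H_\omega$ be the sum of the energies $H^\circ$ of the cells. Then $\overline{H_\omega}$ has the periodized pair potential $\overline{G(x/\delta_j)}$, where $G(\xi)=(1-|\xi|)_+g(\xi)$. We have $\hat G(t)=\pi\psi(t)/t$ for $t>0$, with

$$\psi(2\pi\tau)=\sum_{k\ne0}\frac\tau{|k|}\,\frac{\sin^2\pi\tau}{\pi^2(\tau-k)^2}.\tag{24}$$

Thus $\psi=O(t^3)$ at the origin. The last fraction sums to one over $k\in\mathbb Z$, and $|\tau-|k||\le|\tau-k|$, so $\psi=1+O(t^{-1}\ln t)$ at infinity. Hence $\sum_j[\psi(\delta_jt)-1]_+\le C$ and $\sum_j\psi(\delta_jt)\le Ct^{3/2}$, uniformly in $J$. We can therefore choose $J=J(\epsilon)$ such that $\bar\psi(t)=\overline{\psi(\delta_jt)}$ satisfies, for all $t>0$,

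$$\bar\psi\le\tfrac12\epsilon t^{3/2},\qquad\bar\psi\,\Theta\le1+\tfrac12\epsilon.\tag{25}$$

We remove a fraction $1-\epsilon$ of the logarithmic singularity with the grids, and the rest with the positive function

$$v(x)=\frac12\int_0^\infty\frac{ds\,e^{-s}}{\sqrt{\pi s}}\ln\Big(1+\frac{s^2}{x^2}\Big)=\int_0^\infty\frac{dt}t\big[1-(1+t)^{-1/2}\big]\cos xt.$$

Put $r=W/N$, which is of order $W^{-1/2}$. The remainder $w=f-(1-\epsilon)\overline{G(x/\delta_j)}-\epsilon v(x/r)$ is continuous and $O(|x|^{-3/2})$. It has the form (2), with $m$ replaced by the integrable function

$$m_w(t)=m(t)-(1-\epsilon)\frac{\bar\psi(t)}t-\epsilon\,\frac{1-(1+rt)^{-1/2}}t.\tag{26}$$

Its periodization satisfies $w_L(0)\le w(0)$, since $w\le0$ beyond $x_0$. Moreover

$$w(0)=(1-\epsilon)\,\overline{\ln(2\pi e^{h_0}/\delta_j)}+\epsilon\ln(1/r)+O(\epsilon).$$

Let $\mu$ be the probability measure with mass $1/N$ at each point $x_i/W$, and put $\beta'=(1-\epsilon)\beta$. Discarding $v$ and expanding $w_L$ in its Fourier series, we obtain

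$$\beta H\ge\beta'\,\overline{H_\omega}+\theta NQ-\tfrac12\beta Nw(0),\qquad Q={\sum_k}'\,W^{1/2}m_w(|k|/W)\,|\hat\mu(k)|^2.\tag{27}$$

Equation (25) implies $m_w\ge\max(\frac\epsilon2m,\,m-\frac\epsilon2t^{1/2})-\frac\epsilon2r$ for all $t$. For $t\ge1$ we also have $tm_w\ge\epsilon(1+t)^{-1/2}-C_\epsilon t^{-3/4}$. With $t=|k|/W$, these two estimates give

$$\begin{aligned}W^{1/2}m_w&\ge(1-C\epsilon)|k|^{1/2}-C\epsilon\,\mathbf 1_{|k|\le1}&&\text{if }|k|\le W^{1/2},\\W^{1/2}m_w&\ge c_\epsilon|k|^{1/2}/(1+t^2)&&\text{if }|k|>W^{1/2}.\end{aligned}$$

They also give $m_w\ge m/2$ on the support of $\chi$, for small $\epsilon$. Define the smoothed probability density $u$ by $\hat u(k)=(1-|k|W^{-1/2})_+\hat\mu(k)$. Then

$$Q\ge(1-C\epsilon)D(u)+c\,\frac{|\mathcal K|}\rho+c_\epsilon B-C\epsilon,\qquad B={\sum_k}'\,\frac{|k|^{1/2}|\hat\mu(k)|^2}{1+(k/W)^2}.\tag{28}$$

The grid energies can be integrated exactly. For a grid with cell length $\delta$ and occupation numbers $n_\alpha$, put $\theta'=\beta'/2-1>0$, $n_0=\epsilon\delta/r$, and

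$$\Psi_\omega=-\beta'H_\omega+\frac{\beta'N}2\ln\frac{2\pi e^{h_0}}\delta-c_{\beta'}N-\theta'\sum_\alpha n_\alpha\ln\frac{n_\alpha+n_0}\delta.\tag{29}$$

We use Eq. (8) in each cell and sum freely over the $n_\alpha\le N$:

$$\frac1{N!}\int d^Nx\,e^{\Psi_\omega}\le\Big[1+C\sum_{n=1}^N\Big(\frac n{n+n_0}\Big)^{\theta'n}\Big]^{L/\delta}\le\exp\big(C_\epsilon LN^{-\theta'/3}\big).\tag{30}$$

For the last step, a term with $n\le n_0$ is at most $(n/n_0)^{\theta'}2^{-\theta'(n-1)}$, and a term with $n>n_0$ is at most $2^{-\theta'n_0}$. By Eq. (20) the right-hand side is $e^{o(N)}$ when $\epsilon$ is small. By convexity the same bound holds with $\overline{\Psi_\omega}$ in the exponent.

Write $\Sigma(u)=\int u\ln(u+\epsilon)$. Averaged over the offset, the sum over $\alpha$ in Eq. (29) equals $N\ln(1/r)+N\Sigma(u_j)$. Here $u_j$ is the moving average of $\mu$ over windows of length $\delta_j/W$. We wish to replace $u_j$ by $u$.

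The squares of the two smoothing multipliers are at most $C_\epsilon/[1+(k/W)^2]$. For $|k|\le W^{1/4}$ the multipliers differ by $O(W^{-1/4})$. Hence

$$\|u_j+u\|_2^2\le C_\epsilon(1+B),\qquad\|u_j-u\|_2^2\le C_\epsilon W^{-1/8}(1+B).$$

The derivative of $s\ln(1+s/\epsilon)$ lies between $0$ and $2s/\epsilon$, and both densities have unit mass. Therefore

$$|\Sigma(u_j)-\Sigma(u)|\le\epsilon^{-1}\|u_j^2-u^2\|_1\le C_\epsilon W^{-1/16}(1+B).$$

The term $c_\epsilon B$ in Eq. (28) absorbs this error, up to $o(1)$. We now combine Eqs. (27)–(29), using $\theta'+\beta\epsilon/2=\theta$ and $\Sigma\ge\ln\epsilon$. The result is the pointwise bound

$$-\beta H\le\overline{\Psi_\omega}+\Omega-\theta N\big[F_\epsilon(u)+c|\mathcal K|/\rho-C\epsilon\ln(1/\epsilon)\big],\tag{31}$$

where $F_\epsilon=(1-C\epsilon)D-\Sigma$.

To remove $\epsilon$ we need the following compactness property. *Let $\epsilon_n\to0$, and let $u_n$ be probability densities on rings of lengths $\lambda_n\to\lambda$, with $\limsup F_{\epsilon_n}(u_n)\le e(\lambda)$. Then $F_{\epsilon_n}(u_n)\to e(\lambda)$, and after translations a subsequence converges in $L^1$ to a minimizer of $F$.* Rings of nearby finite lengths are identified by dilation. The proof follows the concentration-compactness scheme of Lions [13].

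Let $u\ge0$ have mass $q$, on a ring of length $\lambda$ or on the line. Splitting Parseval's sum at $|k|=(D/q^2)^{2/3}$ gives $\|u\|_2^2\le q^2/\lambda+(qD)^{2/3}$. By Jensen's inequality,

$$\Sigma(u)\le q\ln\big[\epsilon+q/\lambda+q^{1/3}(D/q)^{2/3}\big].\tag{32}$$

Thus $e(\lambda)$ is finite, and $D(u_n)$ and $\|u_n\|_2$ are bounded.

For $\lambda=\infty$ we must exclude that the mass spreads or splits. Cut the ring into equal arcs, of length between $R$ and $2R$, and regard each piece $u^I$ of $u_n$ as a function on the line. For a random offset, two points at distance $|y'|$ are separated with probability at most $\min(1,|y'|/R)$. By Eq. (22), some offset has $\sum_ID(u^I)\le D(u_n)+CR^{-1/2}\|u_n\|_2^2$.

By Eq. (32), a piece whose mass $q$ is below a small constant $q_0$ has $D-\Sigma\ge q[e(\infty)+1]$, once $\epsilon_n$ is small. There are at most $1/q_0$ other pieces. For each of them $\Sigma(u^I)\le\int u^I\ln u^I+2R\epsilon_n$, and the substitution $u^I(y)=q^{1/3}\tilde u(q^{-2/3}y)$ gives

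$$D(u^I)-\int u^I\ln u^I=qF(\tilde u)-\tfrac13q\ln q\ge q\,e(\infty)+\tfrac13q(1-q).\tag{33}$$

Adding all pieces, we find $\sum_Iq_I(1-q_I)\le CR^{-1/2}+o(1)$. One arc therefore carries a mass of at least $1-CR^{-1/2}-o(1)$. Arcs with mass above $\frac12$ intersect, so a single translation of each $u_n$ makes the sequence tight.

For every $\lambda$, the local compactness of $H^{1/4}$ in $L^2$ now gives a subsequence converging in $L^1$ and $L^{3/2}$ to a probability density $u$. Fatou's lemma gives $D(u)\le\liminf D(u_n)$. For each fixed $\epsilon'>0$ we have $\limsup\Sigma(u_n)\le\int u\ln(u+\epsilon')$. Letting $\epsilon'\to0$, we conclude that $F(u)\le\liminf F_{\epsilon_n}(u_n)$, which proves the property. It also shows that minimizers exist, since a minimizing sequence of bounded support can be placed on large rings without increasing $D$.

We now integrate Eq. (31), use Eq. (30), and let $\epsilon\to0$ after $N\to\infty$. Together with Eq. (23), this gives

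$$\ln Z=\Omega-\theta N\,e(\lambda)+o(N).\tag{34}$$

Consider next the configurations for which $|\mathcal K|/\rho$, or the $L^1$ distance of $u$ from the set of minimizers, exceeds a given positive number. By compactness, the bracket in Eq. (31) then exceeds $e(\lambda)$ by a fixed amount when $\epsilon$ is small. These configurations have probability at most $e^{-cN}$. The bounded-Lipschitz distance between $u$ and $\mu$ tends to zero, so $\mu$ concentrates on the minimizers as well. For the interval, Eq. (34) and the concentration of $\mu$ follow from Eq. (23) and comparison with a ring of length $2L$.

It remains to identify the minimizers. On the line, symmetric decreasing rearrangement preserves $\int u\ln u$. It strictly lowers the integral (22), unless $u$ is already a translate of a symmetric decreasing function (Ref. [14], Theorem A.1). For such densities we use the height function $\eta(s)$ of Delgadino, Yan, and Yao [15], defined by $\int\min(u,\eta(s))=s$ for $0<s<1$. Convexity of fractional energies in $\eta$ is known [16], and can be checked directly in our case.

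Height functions form a convex set: $\eta(0)=0$, and $\eta'$ is positive and non-decreasing. The density is the integral over $s$ of centered rectangles of unit mass and height $\eta'(s)$. For two such rectangles, with heights $\xi_1\le\xi_2$, the bilinear form of $D$ equals

$$2\sqrt{\pi\xi_1\xi_2}\,\big(\sqrt{\xi_2+\xi_1}-\sqrt{\xi_2-\xi_1}\big)=4\sqrt\pi\sum_{n\ \mathrm{odd}}\binom{1/2}{n}\,\xi_1^{n+1/2}\xi_2^{1-n}.\tag{35}$$

The coefficients are positive, and each monomial has a non-negative Hessian. The energy $D$ is twice the integral of Eq. (35) over $s_1<s_2$, with $\xi_i=\eta'(s_i)$. It is therefore convex in $\eta$. The other term of $F$ is

$$-\int u\ln u=-1-\int_0^1ds\,\ln\eta(s),$$

which is *strictly* convex. The sign which causes the collapse thus also makes the minimizer $U$ unique, up to translation.

The support of $U$ is bounded. Otherwise $U$ would be bounded away from zero on compact sets. We could then vary it by $\varphi(y-y_0)-\varphi(y)$, with $\varphi\ge0$ smooth and of compact support. The quantity $2D(U,\varphi(\cdot-y_0))-\int\varphi(y-y_0)\ln U$ would be independent of $y_0$. But its first term is bounded, while its second diverges as $y_0\to\infty$.

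For finite $\lambda$, dilation to the unit ring turns $F$ into $\ln\lambda+\lambda^{-3/2}D(u)-\int u\ln u$. The uniform density is therefore the only minimizer for $\lambda<\lambda_c$, and is not a minimizer for $\lambda>\lambda_c$, where

$$\lambda_c^{3/2}=\inf_{u\ne1}\frac{D(u)}{\int u\ln u},\qquad\frac12\le\Big(\frac{\lambda_c}{2\pi}\Big)^{3/2}\le\frac1{4(1-\ln2)}.\tag{36}$$

The lower bound follows from $\int u\ln u\le\|u-1\|_2^2\le2(2\pi)^{-3/2}D$. The upper bound comes from $u=1+\cos2\pi y$. The Sobolev inequality gives in addition

$$\int u\ln u\le\tfrac12\|u-1\|_2^2+\tfrac12\|u-1\|_3^3\le(2\pi)^{-3/2}D+CD^{3/2}.$$

A non-uniform minimizer has $\int u\ln u\ge\lambda^{-3/2}D$. For $\lambda\le6$ this forces $D\ge c$, and hence $\|u-1\|_2\ge c$. The density thus jumps at $\lambda_c$, before the linear instability at $\lambda=2\pi$ is reached.

We collect the results, which hold for either choice in Eq. (3).

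**(i)** *Let $0<\beta\le2$. On the interval, $L^{-1}\ln Z$ has a finite limit at every density, whose high-density form is Eq. (17). On the ring the smoothed A&S form factor is recovered in the sense of Eq. (18). For $\beta=2$ the pressure never exceeds $P_*$, and tends to $P_*$ as $\rho\to\infty$.*

**(ii)** *Let $\beta>2$ and $N^{2/3}\ll L\le N^\gamma$, with $\gamma<(\beta+4)/6$. In both geometries*

$$\ln Z=\frac{\beta-2}6N\ln N+\Big[c_\beta-\frac{2\theta}3\ln\frac\beta{\beta-2}-\theta F(U)\Big]N+o(N).\tag{37}$$

*Here $U$ is the unique centered minimizer of $F$ on the line. It is symmetric decreasing, compactly supported, and independent of $\beta$ and $\Theta$. Except with exponentially small probability, the distribution of the points $x_i/W$ lies within any prescribed bounded-Lipschitz distance of a translate of $U$. On the ring at fixed density, $\langle\mathcal K\rangle\to0$.*

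**(iii)** *Let $\beta>2$, and let $N/\rho^3$ have a positive finite limit on the ring. Put*

$$N_c=\lambda_c^3\Big(\frac\beta{\beta-2}\Big)^2\rho^3,\qquad3.9<\lambda_c<5.5.\tag{38}$$

*The macroscopic density is uniform if $\lim N/N_c<1$ and non-uniform if $\lim N/N_c>1$. It is discontinuous at the threshold.*

The last statement of (ii) uses the bound $|\mathcal K|\le CN^2/L$ on the exceptional configurations. The exponent $(\beta+4)/6$ cannot be raised. Jensen's inequality gives $Z\ge L^N/N!$ on the ring, which contradicts Eq. (37) for larger exponents.

To conclude, the attraction found by JPB separates the three symmetry classes, although the potential is the same for all of them. By Eq. (37), it violates the stability condition $H\ge-CN$ on which the standard theory of the thermodynamic limit rests [11]. The entropy nevertheless restores that limit up to and including $\beta=2$. A one-body potential chosen as in Ref. [3], $V=-f*\langle\rho\rangle$ with a bounded density, does not move this boundary. It is bounded, and changes $\ln Z$ only by $O(N)$.

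The levels of a real metal do not collapse, so Eq. (38) limits the number of levels which the pairwise model can describe when $\beta=4$. An order-of-magnitude estimate shows where this limit lies. For a particle of size $\mathcal L$, mean free path $\ell$, and Fermi wave number $k_F$, one has $\rho\sim(k_F\ell)^2\mathcal L/\ell$. The diffusive energy window contains about $\rho(\mathcal L/\ell)^2\sim\rho^3(k_F\ell)^{-4}$ levels. The size of the particle drops out of the comparison with $N_c$. A good metal stays below the threshold, which is reached when $k_F\ell\sim1$, the Ioffe–Regel criterion for localization.

Two questions remain open. We have not proved the A&S formula for $\beta>2$ below $N_c$, where it would require the free energy to a precision $o(L)$ instead of $o(N)$. We also do not know the profile $U$ or the number $\lambda_c$ in closed form.

---

[1] F. J. Dyson, J. Math. Phys. **3**, 140 and 157 (1962); **13**, 90 (1972).

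[2] B. L. Al'tshuler and B. I. Shklovskiĭ, Sov. Phys. JETP **64**, 127 (1986).

[3] R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett. **24**, 1 (1993); arXiv:cond-mat/9302029.

[4] A. G. Aronov, V. E. Kravtsov, and I. V. Lerner, arXiv:cond-mat/9402027; V. E. Kravtsov and I. V. Lerner, J. Phys. A **28**, 3623 (1995).

[5] T. Leblé and S. Serfaty, Invent. Math. **210**, 645 (2017); J. Boursier, arXiv:2112.05881.

[6] F. Götze and M. Venker, Ann. Probab. **42**, 2207 (2014); G. Borot, A. Guionnet, and K. K. Kozlowski, Int. Math. Res. Not. **2015**, 10451.

[7] A. Aguirre, A. Soshnikov, and J. Sumpter, arXiv:1912.07110; A. Aguirre and A. Soshnikov, arXiv:2109.13339.

[8] M. L. Mehta, *Random Matrices*, 2nd ed. (Academic, New York, 1991).

[9] T. Jiang and S. Matsumoto, Ann. Probab. **43**, 3279 (2015); arXiv:1102.4123.

[10] B. Sundborg, Nucl. Phys. B **573**, 349 (2000); O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas, and M. Van Raamsdonk, Adv. Theor. Math. Phys. **8**, 603 (2004).

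[11] D. Ruelle, *Statistical Mechanics: Rigorous Results* (Benjamin, New York, 1969), Chap. 3.

[12] J. G. Conlon, E. H. Lieb, and H.-T. Yau, Commun. Math. Phys. **125**, 153 (1989); G. M. Graf and D. Schenker, Commun. Math. Phys. **174**, 215 (1995).

[13] P.-L. Lions, Ann. Inst. H. Poincaré Anal. Non Linéaire **1**, 109 (1984).

[14] R. L. Frank and R. Seiringer, J. Funct. Anal. **255**, 3407 (2008).

[15] M. G. Delgadino, X. Yan, and Y. Yao, Commun. Pure Appl. Math. **75**, 3 (2022); arXiv:1908.09782.

[16] M. G. Delgadino and M. Vaughan, arXiv:2310.13221. A series argument for a related energy is given by Y. Jiang, X. Zeng, and H. S. Zhou, arXiv:2611.20376.
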